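# Mean-Field Estimation of the Partition Function of Binary Models from a Single Observation, with Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data help in normalizing a given unnormalized model on $\{-1,1\}^n$. From one exact observation of the model we construct a factorial auxiliary distribution in closed form. It gives the log-partition function with expected error $O(K\log(en/K))$, where $K\in[1,n]$ bounds a second-order complexity of the model. No assumption on temperature or mixing is needed.

For fully visible Boltzmann machines, $K$ bounds the squared Frobenius norm of the couplings. The result then determines the worst-case error of the mean-field approximation up to a constant factor, improving the earlier bound $O(\sqrt{nK})$. For dense exponential random graph models on $\nu$ vertices with bounded coefficients, the worst-case error is $\Theta(\nu\log\nu)$, where the earlier bound was $O(\nu^{3/2})$.

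Over all models of complexity $K$, with $K$ above an absolute constant, the one-observation error is optimal among algorithms that access the model by evaluating it. This remains true for algorithms given exponentially many observations and evaluations, up to a threshold whose exponent we determine within a constant factor. Without data, an error of $n$ is NP-hard to achieve even for Boltzmann machines with $K=n^\gamma$, for any fixed $\gamma\in(0,1]$.

## 1 INTRODUCTION

Many statistical models are specified only up to their partition function. Pihlaja, Gutmann and Hyvärinen (2010) proposed to treat it as one more parameter, and to estimate it by contrasting the data with an auxiliary distribution. We ask what the data contribute to this task in high dimensions.

The setting is the following. We are given a function $f=\log p_m^0$ on $\{-1,1\}^n$ and independent observations from

$$p(\mathbf x)=e^{f(\mathbf x)+c},\qquad c=-\log Z,\qquad Z=\sum_{\mathbf x}e^{f(\mathbf x)}. \tag{1}$$

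The task is to estimate $c$. We take $f$ as known, and return to fitted models in section 2.3.

With a fixed auxiliary distribution the problem is well understood (Chatterjee and Diaconis, 2018; Block and Shetty, 2026; Micaletto, 2026). The cost is typically exponential in $n$ (Lee et al., 2023). Annealing can avoid this cost, but it needs samples from many intermediate distributions (Chehab et al., 2023). Pihlaja et al. made a remark that points in another direction. For Boltzmann machines, the auxiliary term of their Inverse Importance Sampling objective can be integrated exactly, which relates the method to the mean-field approximation. Two questions then arise: how good is the best factorial auxiliary distribution, and can it be found?

The first question has been studied extensively (Chatterjee and Dembo, 2016; Basak and Mukherjee, 2017; Eldan, 2018; Jain et al., 2018; Austin, 2019). For a coupling matrix $J$, Jain et al. (2019) bounded the mean-field error by $O(n^{2/3}\|J\|_F^{2/3})$. Augeri (2021) bounded it by the Rademacher width of the set of gradients of $f$. This gives $O(\sqrt n\|J\|_F)$, the best bound in terms of $n$ and $\|J\|_F$ that we know. Smaller errors were known under further structure, such as low rank (Eldan, 2020) or strong log-concavity (Lacker et al., 2024).

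Here we answer both questions with one argument. It gives the sharp order of the mean-field error (Table 1), and shows that one observation is enough to find a factorial distribution that attains this order. Section 2 defines the estimators and states their properties. Section 3 shows that other design choices cannot improve them, section 4 treats particular models, and section 5 concludes. All proofs are in the appendix.

| Model | Earlier bound | Worst-case error |
|---|---|---|
| Boltzmann machine, $\lVert J\rVert_F^2\le K$, $1\le K\le n$ | $O(\sqrt{nK})$ | $\Theta(K\log(en/K))$ |
| The same with $K=1$ | $O(\sqrt n)$ | $\Theta(\log n)$ |
| Dense random graph model, $\nu$ vertices, bounded coefficients | $O(\nu^{3/2})$ | $\Theta(\nu\log\nu)$ |

Table 1: Error of the mean-field approximation to $\log Z$. The earlier bounds follow from Augeri (2021), in the last row together with the width estimate of Eldan (2018).

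## 2 THE NEW ESTIMATORS

We first express the choice of the auxiliary distribution as a variational problem. We then define the estimators and bound their errors.

### 2.1 THE AUXILIARY DISTRIBUTION AS A VARIATIONAL PROBLEM

Let $p_m=e^{f+c}$, with $c$ now a free parameter, and let $p_n$ be the auxiliary distribution. The Importance Sampling and Inverse Importance Sampling objectives of Pihlaja et al. are

$$J_{IS}=\mathrm E_d\log p_m-\mathrm E_n\frac{p_m}{p_n},\qquad J_{InvIS}=-\mathrm E_d\frac{p_n}{p_m}-\mathrm E_n\log p_m .$$

The second objective reweights the data towards $p_n$, so its difficulty is governed by $\mathrm{KL}(p_n\|p)$.

Extend $f$ multilinearly to $[-1,1]^n$, and write $H$ for Shannon entropy. A product distribution $q$ with mean $\mathbf m$ has $\mathrm E_qf=f(\mathbf m)$. Hence

$$\mathrm{KL}(q\|p)=\log Z-f(\mathbf m)-H(q). \tag{2}$$

The minimum of (2) over product distributions is the error of the mean-field approximation. We denote it by $\mathrm{gap}(f)$.

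### 2.2 DEFINITION OF THE ESTIMATORS

Let $\partial_if(\mathbf x)$ be half the change in $f$ when $x_i$ goes from $-1$ to $1$, and let $\nabla f=(\partial_if)_i$. Given one observation $\mathbf x$, we take as auxiliary distribution the product distribution $q_{\mathbf x}$ with mean

$$\mathbf m(\mathbf x)=\tanh\nabla f(\mathbf x). \tag{3}$$

Its $i$-th factor is the conditional distribution $p(\cdot\mid\mathbf x_{-i})$. We define

$$\begin{aligned}
\hat c_{MF}&=-f(\mathbf m(\mathbf x))-H(q_{\mathbf x}),\\
\hat c_{IS}&=\log q_{\mathbf x}(\mathbf y)-f(\mathbf y),\qquad \mathbf y\sim q_{\mathbf x},\\
\hat c_{InvIS}&=\log\frac1{N_d}\sum_{j=1}^{N_d}q_{\mathbf x}(\mathbf x_j)e^{-f(\mathbf x_j)} .
\end{aligned}$$

The first estimator integrates the auxiliary term exactly. The second maximizes $J_{IS}$ with a single noise point, and needs only $n+2$ evaluations of $f$ in total. The third maximizes $J_{InvIS}$ using $N_d$ further observations.

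Mean-field updates started at the data were used for learning by Welling and Hinton (2002). The map (3) is also central in the work of Chatterjee and Dembo (2016) and Eldan and Gross (2018). What is new here is the accuracy that we prove for it.

### 2.3 PROPERTIES OF THE ESTIMATORS

Write $|\cdot|$ for the Euclidean norm and $\boldsymbol\varepsilon$ for a vector of independent fair signs. Call a seminorm $\|\cdot\|$ on $\mathbb R^n$ *admissible* for $f$ if

$$|\nabla f(\mathbf x)-\nabla f(\mathbf x')|\le\|\mathbf x-\mathbf x'\|\qquad\text{for all }\mathbf x,\mathbf x'\in\{-1,1\}^n .$$

Define

$$W(f)=\inf_{\text{admissible }\|\cdot\|}\mathrm E\|\boldsymbol\varepsilon\|^2,\qquad V(f)=\sum_i\max_{\mathbf x}|\nabla\partial_if(\mathbf x)|^2 .$$

For $1\le K\le n$, let $\mathcal F(n,K)$ be the class of all $f$ with $W(f)\le K$ and $V(f)\le K$, and put

$$\Delta=K\log(en/K).$$

The basic example is a Boltzmann machine $f=\frac12\mathbf x^TJ\mathbf x+\mathbf h^T\mathbf x$, with $J$ symmetric and zero on the diagonal. Here $\nabla f=J\mathbf x+\mathbf h$, so the seminorm $|J\mathbf v|$ is admissible and $W\le V=\|J\|_F^2$.

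**Theorem 1.** (One observation) *Let $f\in\mathcal F(n,K)$ and $\mathbf x\sim p$. Then*

$$\mathrm{gap}(f)\le \mathrm E\,\mathrm{KL}(q_{\mathbf x}\|p)\le33\Delta .$$

*Moreover, $\mathrm E|\hat c_{MF}-c|\le33\Delta$ and $\mathrm E|\hat c_{IS}-c|\le35\Delta$.*

The idea of the proof is as follows. Revealing a fraction $t$ of the coordinates lets us predict $\nabla f(\mathbf x)$ with squared error $O(K/t)$, at an entropy cost of $tn$. Balancing the two at a single value of $t$ gives $\sqrt{nK}$. We instead predict each coordinate from all those revealed before it. The total loss is then of order $\int_0^1\min(n,K/t)\,dt=\Delta$.

More data eventually remove the error.

**Theorem 2.** (Many observations) *Let $f\in\mathcal F(n,K)$ and $0<\delta<1$. If $N_d\ge\delta^{-2}e^{34\Delta/\delta}$, then*

$$\mathrm E\,\big|e^{\hat c_{InvIS}-c}-1\big|\le3\delta .$$

Theorem 1 also applies to fitted models. Suppose $\hat f\in\mathcal F(n,K)$ was obtained from other data and $\max|\hat f-f|\le\eta$. Then the two log-partition functions differ by at most $\eta$, and $p$ is at most $e^{2\eta}$ times the fitted distribution. Using $\hat f$ in place of $f$ therefore gives expected error at most $35e^{2\eta}\Delta+\eta$.

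## 3 DESIGN PARAMETERS OF THE ESTIMATORS

One could change the nonlinearities, the amounts of data and noise, or the auxiliary distribution. We now show how little can be gained in the worst case.

### 3.1 CHOICE OF NONLINEARITIES AND OF THE AMOUNTS OF DATA AND NOISE

An *evaluation algorithm* receives observations from $p$ and learns about $f$ otherwise only by evaluating it at points of its choice. It may be adaptive and randomized, and its computing time is unrestricted. This covers every choice of nonlinearities in the family of Pihlaja et al., as well as annealing and Markov chain methods run through evaluations of $f$.

**Theorem 3.** (Optimality) *There are absolute constants $a,K_0>0$ such that the following holds for $K_0\le K\le n$.*

1. *Every evaluation algorithm with at most $e^{a\Delta}$ observations and $e^{a\Delta}$ evaluations has, for some $f\in\mathcal F(n,K)$, error at least $a\Delta$ with probability at least $1/3$.*
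2. *Every evaluation algorithm with no observations and at most $e^{aK}$ evaluations has, for some $f\in\mathcal F(n,K)$, error at least $an$ with probability at least $1/3$.*

Theorems 1–3 together describe the value of data on this class. With a budget of at most $e^{aK}$ evaluations and no data, the error is at least of order $n$. The first observation brings it down to order $\Delta$. The next $e^{a\Delta}$ observations improve it by at most a constant factor. With $e^{O(\Delta)}$ observations, Inverse Importance Sampling reaches any fixed accuracy.

### 3.2 CHOICE OF AUXILIARY DISTRIBUTION

No other product distribution improves the order of Theorem 1, even for Boltzmann machines.

**Theorem 4.** (Critical models) *Let $P$ be an orthogonal projection on $\mathbb R^n$ of rank $r\ge1$ with constant diagonal. Let $J=P-(r/n)I$ and $f=\frac12\mathbf x^TJ\mathbf x$. Then $\|J\|_F^2\le r$ and*

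$$\mathrm{gap}(f)\ge\frac r4\log\frac n{er}.$$

In particular, the logarithm in $\Delta$ is necessary.

## 4 APPLICATIONS

### 4.1 FULLY VISIBLE BOLTZMANN MACHINES

For a Boltzmann machine, $\hat c_{MF}$ costs two matrix–vector products. Its error is controlled by $\|J\|_F^2$ alone, whatever the signs of the couplings and the fields.

**Corollary 1.** *For $n\ge8$ and $1\le K\le n$, the supremum of $\mathrm{gap}(f)$ over Boltzmann machines with $\|J\|_F^2\le K$ lies between two absolute positive multiples of $K\log(en/K)$.*

The observation is needed even when the couplings are given explicitly.

**Theorem 5.** (Hardness without data) *Fix $\gamma\in(0,1]$. It is NP-hard to approximate $c$ within $n$ for Boltzmann machines with $\|J\|_F^2\le n^\gamma$ and with $\max_i\sum_j|J_{ij}|$ bounded by an absolute constant.*

On the same instances, one observation gives expected error $O(n^\gamma\log n)$.

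### 4.2 EXPONENTIAL RANDOM GRAPH MODELS

Let $\mathbf x$ encode a graph on $\nu$ vertices, so that $n=\binom\nu2$ and the adjacency matrix has entries $A_e=(1+x_e)/2$. Fix simple graphs $G_1,\dots,G_L$, where $G_l$ has $v_l$ vertices. The dense model is

$$f(\mathbf x)=\sum_l\beta_l\,\nu^{2-v_l}\,\mathrm{inj}(G_l,A),$$

where $\mathrm{inj}$ counts injective homomorphisms. Chatterjee and Diaconis (2013) determined $\log Z$ up to $o(\nu^2)$.

**Corollary 2.** *For these models, $\mathrm{gap}(f)$ and the expected errors of $\hat c_{MF}$ and $\hat c_{IS}$ are $O(\nu\log\nu)$. The constant depends only on the graphs $G_l$ and a bound on the $|\beta_l|$. Conversely, there are models built from the edge, the two-star and the pair of disjoint edges, with coefficients bounded uniformly in $\nu$, for which*

$$\mathrm{gap}(f)\ge\frac\nu4\log\frac{\nu-1}{2e}.$$

A single observed network, which is the usual amount of data for these models, thus attains the optimal mean-field rate.

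### 4.3 MULTI-LAYER NETWORKS

Let $f(\mathbf x)=\Phi(B\mathbf x)$. Here $B$ is the first layer, with columns $\mathbf b_i$, and $\Phi$ represents all later layers.

**Lemma 1.** *Suppose that the Hessian of $\Phi$ is bounded by $\sigma$ and is $\tau$-Lipschitz, both in operator norm. Put $\kappa=(\sum_i|\mathbf b_i|^4)^{1/2}$. Then*

$$W(f)\le4\sigma^2\|B\|_{op}^2\|B\|_F^2,\qquad V(f)\le\|B\|_F^2\,(\sigma\|B\|_{op}+\tau\kappa)^2 .$$

When $\sigma$, $\|B\|_{op}$ and $\tau\kappa$ are bounded, the complexity is therefore $O(\|B\|_F^2)$. The hard instances in Theorem 3 are networks with a first layer of this size.

## 5 CONCLUSIONS

For binary models of second-order complexity $K$, one observation determines a factorial auxiliary distribution whose expected divergence from the model is $O(K\log(en/K))$. This order is sharp for the mean-field approximation of Boltzmann machines and of dense random graph models. It is also the minimax error of evaluation algorithms over an exponentially wide range of budgets.

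The results have three limitations. They give nothing when $K$ is of order $n$, as for sparse graphs with strong couplings. Theorem 3 concerns the whole class $\mathcal F(n,K)$, and does not rule out algorithms that combine data with the explicit couplings of a Boltzmann machine. Finally, the bound of Augeri (2021) needs no second-order condition, so Theorem 1 does not replace it for every $f$.

## APPENDIX: PROOFS

Random vectors are written in capitals.

### A.1 PROOF OF THEOREM 1

Let $X\sim p$ and $\mathbf m=\mathbf m(X)$. We have $\log Z=\mathrm Ef(X)+H(X)$ and $\mathrm EH(q_X)=\sum_iH(X_i\mid X_{-i})$. So (2) gives

$$\mathrm E\,\mathrm{KL}(q_X\|p)=\underbrace{H(X)-\sum_iH(X_i\mid X_{-i})}_{T_1}+\underbrace{\mathrm E[f(X)-f(\mathbf m)]}_{T_2}. \tag{4}$$

The term $T_1$ is the dual total correlation, which Austin (2019) used to study Gibbs measures. We bound it in steps 1–4, and we bound $T_2$ in step 5.

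**Step 1: random order.** This is the area formula of coding theory (see Méasson et al., 2008). Give the coordinates independent uniform times in $[0,1]$, and apply the chain rule for entropy in the order of these times. Let $S_t$ be the set of coordinates with time below $t$. Then

$$T_1=\int_0^1d(t)\,dt,\qquad d(t)=\sum_i\Big[\mathrm E_{S_t}H(X_i\mid X_{S_t\setminus i})-H(X_i\mid X_{-i})\Big].$$

The function $d$ is nonincreasing and at most $n$.

**Step 2: from erasures to flips.** Fix $0<t\le1/4$ and put $\rho=\sqrt t$. Independently for each $j$, let $Y_j$ equal $X_j$ with probability $\rho$, and an independent fair sign otherwise. We claim that

$$\mathrm E_{S_t}H(X_i\mid X_{S_t\setminus i})\le H(X_i\mid Y_{-i}). \tag{5}$$

This is the standard comparison with the erasure channel (Polyanskiy and Wu, 2017). It rests on the strong data processing inequality of Ahlswede and Gács (1976): for this channel, $I(U;Y_j)\le\rho^2I(U;X_j)$ for every Markov chain $U\to X_j\to Y_j$.

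To prove (5), replace the observations $Y_j$, $j\ne i$, one at a time by observations that reveal $X_j$ with probability $t$ and are blank otherwise. Let $O$ collect the current observations of the coordinates other than $i$ and $j$. Then

$$I(X_i;Y_j\mid O)\le t\,I(X_i;X_j\mid O).$$

The right side is exactly the conditional information carried by the replacement. So no replacement increases the conditional entropy of $X_i$, and (5) follows.

**Step 3: from entropy to prediction of the gradient.** Let $\pi_u$ be the distribution of a sign with mean $\tanh u$. Since $(\log\cosh)''\le1$, we have $\mathrm{KL}(\pi_u\|\pi_w)\le(u-w)^2/2$.

Put $F_i=\partial_if(X)$. Given $(X_{-i},Y_{-i})$, the sign $X_i$ has distribution $\pi_{F_i}$. Bound $H(X_i\mid Y_{-i})$ by the cross-entropy of the predictor $\pi_w$ with $w=\mathrm E[F_i\mid Y_{-i}]$. This gives

$$H(X_i\mid Y_{-i})-H(X_i\mid X_{-i})\le\tfrac12\,\mathrm E\,\mathrm{Var}(F_i\mid Y_{-i}).$$

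With probability $1-\rho\ge1/2$, independently of $(X,Y_{-i})$, the coordinate $Y_i$ is a fresh fair sign $\varepsilon$. So every function $g$ satisfies

$$\mathrm E(F_i-g(Y))^2\ge\tfrac12\,\mathrm E\big(F_i-g(Y_{-i},\varepsilon)\big)^2\ge\tfrac12\,\mathrm E\,\mathrm{Var}(F_i\mid Y_{-i}).$$

Take $g=\mathrm E[F_i\mid Y]$ and use (5) to obtain

$$d(t)\le\sum_i\mathrm E\,\mathrm{Var}(F_i\mid Y). \tag{6}$$

**Step 4: two posterior draws.** We compare the posterior with the unbiased estimate $Y/\rho$. El Alaoui and Montanari (2022) use such a comparison for linear functions of $X$.

Let $X'$ be a conditionally independent copy of $X$ given $Y$. Then $(X',Y)$ has the same distribution as $(X,Y)$. For any admissible seminorm, (6) and the triangle inequality give

$$d(t)\le\tfrac12\mathrm E|\nabla f(X)-\nabla f(X')|^2\le\tfrac12\mathrm E\|X-X'\|^2\le2\,\mathrm E\|X-Y/\rho\|^2=\frac2t\,\mathrm E\|Y-\rho X\|^2 .$$

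Given $X$, the coordinates of $Y$ are independent and $Y$ has mean $\rho X$. Let $\tilde Y$ be a conditionally independent copy of $Y$ given $X$, and let $\circ$ denote the coordinatewise product. By Jensen's inequality and symmetry,

$$\mathrm E\|Y-\rho X\|^2\le\mathrm E\|Y-\tilde Y\|^2=\mathrm E\|\boldsymbol\varepsilon\circ(Y-\tilde Y)\|^2\le4\,\mathrm E\|\boldsymbol\varepsilon\|^2 .$$

The last inequality holds because the convex function $\mathbf u\mapsto\mathrm E\|\boldsymbol\varepsilon\circ\mathbf u\|^2$ attains its maximum over $[-2,2]^n$ at a vertex.

Thus $d(t)\le8K/t$ for $t\le1/4$. By monotonicity, $d(t)\le32K/t$ on all of $(0,1]$. Hence

$$T_1\le32\int_0^1\min(n,K/t)\,dt=32\Delta .$$

**Step 5: the energy term.** This step follows Chatterjee and Dembo (2016). Put $g_{i,s}(\mathbf x)=\partial_if\big(s\mathbf x+(1-s)\mathbf m(\mathbf x)\big)$. Integrating along the segment from $\mathbf m$ to $X$,

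$$T_2=\int_0^1\sum_i\mathrm E\big[(X_i-m_i)\,g_{i,s}(X)\big]ds=\int_0^1\sum_i\mathrm E\big[(1-m_i^2)\,\partial_ig_{i,s}(X)\big]ds .$$

The second equality uses $m_i=\mathrm E[X_i\mid X_{-i}]$, together with the fact that $g-x_i\partial_ig$ does not depend on $x_i$ for any function $g$ on the cube.

Let $L_i=\max_{\mathbf x}|\nabla\partial_if(\mathbf x)|$. The gradient of a multilinear function at any point of $[-1,1]^n$ is an average of its gradients at the vertices. So $\partial_if$ is $L_i$-Lipschitz on $[-1,1]^n$. It also does not depend on coordinate $i$.

Flipping $x_i$ moves $\nabla f(\mathbf x)$, and hence $\mathbf m(\mathbf x)$, by at most $2L_i$. Therefore $|\partial_ig_{i,s}|\le(1-s)L_i^2$, and $T_2\le V(f)/2\le\Delta$. With (4), this proves the bound $33\Delta$.

**Step 6: the estimators.** By (2), $\hat c_{MF}-c=\mathrm{KL}(q_X\|p)\ge0$.

Put $R=q_X/p$. Then $\hat c_{IS}-c=\log R(\mathbf y)$, which has mean $\mathrm E\,\mathrm{KL}(q_X\|p)$. Its negative part has mean at most $\mathrm E[1/R(\mathbf y)]=1$. Since $\Delta\ge1$,

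$$\mathrm E(\log R(\mathbf y))_+\le34\Delta,\qquad\mathrm E|\log R(\mathbf y)|\le35\Delta. \tag{7}$$

This completes the proof. ∎

### A.2 PROOF OF THEOREM 2

We truncate as in Chatterjee and Diaconis (2018). Given $X$, the quantity $e^{\hat c_{InvIS}-c}$ is an average of $N_d$ independent copies of $R$ under $p$, and $\mathrm E_pR=1$.

Put $b=e^{34\Delta/\delta}$. The part $R\,\mathbf 1(R\le b)$ has second moment at most $b$, and the remaining part has mean $q_X(R>b)$. The expected error is thus at most

$$\sqrt{b/N_d}+2\,\mathrm E\,q_X(R>b).$$

By (7) and Markov's inequality, this is at most $\delta+2\delta$. ∎

### A.3 PROOF OF LEMMA 1

Let $G$ be a function whose ordinary gradient $DG$ is $\ell$-Lipschitz. The discrete derivative of $\mathbf x\mapsto G(B\mathbf x)$ in coordinate $i$ is

$$\tfrac12\int_{-1}^1\mathbf b_i^T\,DG\big(B\mathbf x+(u-x_i)\mathbf b_i\big)\,du .$$

It differs from $\mathbf b_i^TDG(B\mathbf x)$ by at most $\ell|\mathbf b_i|^2$. So the discrete gradient is within $\ell\kappa$ of $B^TDG(B\mathbf x)$.

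First take $G=\Phi$. Distinct vertices have $\|\mathbf x-\mathbf x'\|_\infty=2$, so the seminorm $\sigma\|B\|_{op}|B\mathbf v|+\sigma\kappa\|\mathbf v\|_\infty$ is admissible. Since $\kappa\le\|B\|_{op}\|B\|_F$, the bound on $W$ follows.

Next, write $\partial_if(\mathbf x)=G_i(B^{(i)}\mathbf x)$. Here $B^{(i)}$ is $B$ with column $i$ set to zero, and $G_i(\mathbf z)=\frac12[\Phi(\mathbf z+\mathbf b_i)-\Phi(\mathbf z-\mathbf b_i)]$. The gradient $DG_i$ is bounded by $\sigma|\mathbf b_i|$ and is $\tau|\mathbf b_i|$-Lipschitz. Hence $|\nabla\partial_if|\le|\mathbf b_i|(\sigma\|B\|_{op}+\tau\kappa)$. Squaring and summing gives the bound on $V$. ∎

### A.4 PROOF OF THEOREM 3

We hide smooth wells in a nearly flat landscape. Estimating $c$ then amounts to counting a hidden set from samples and membership queries, for which the birthday argument below is standard (see Aaronson et al., 2020).

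**The flat landscape.** Let $C_1$ be a large absolute integer, and take $K_0$ large in terms of $C_1$. Put $k=\lfloor K/C_1\rfloor$ and $s=\lfloor n/k\rfloor$. Then $k\ge K/(2C_1)$, $ks\ge n/2$ and $s\ge\max(C_1,en/K)$.

Form $k$ disjoint blocks of $s$ coordinates. Let $\mathbf z=B\mathbf x\in\mathbb R^k$ be the vector of block sums divided by $\sqrt s$. Then $\|B\|_{op}=1$, $\|B\|_F^2=k$ and $\kappa^2=k/s$.

Define

$$\Lambda(u)=\tfrac12\big[(1+u)\log(1+u)+(1-u)\log(1-u)\big].$$

The mean of $s$ fair signs takes each attainable value $u$ with probability between $e^{-s\Lambda(u)}/(s+1)$ and $e^{-s\Lambda(u)}$.

Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-\frac34,\frac34]$. Set

$$f_0(\mathbf x)=\sum_{b=1}^ks\,(\chi\Lambda)(z_b/\sqrt s)-n\log2 .$$

Under the weights $e^{f_0}$, each attainable value of $\mathbf z$ has total weight at most $1$. So the partition function of $f_0$ satisfies $Z_0\le w:=(s+1)^k$.

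Call an attainable $\mathbf z$ *central* if all $|z_b|\le\sqrt s/2$. Each central value has weight at least $1/w$, and there are at least $(s/4)^k$ of them.

**The wells.** Let $\lambda\ge4\log w$, and let $\Gamma$ be a maximal $3\sqrt\lambda$-separated set of central values. The attainable values lie on a cubic grid of spacing $2/\sqrt s$. A ball of radius $r$ in $\mathbb R^k$ has volume at most $(r\sqrt{2\pi e/k})^k$. Comparing volumes with $r=4\sqrt\lambda$, a ball of radius $3\sqrt\lambda$ contains at most $(9\sqrt{\lambda s/k})^k$ grid points. Hence

$$|\Gamma|\ge\Big(\tfrac1{36}\sqrt{ks/\lambda}\Big)^k. \tag{8}$$

For $\alpha\in\Gamma$ put

$$U_\alpha=\lambda\,\big(1-|\mathbf z-\alpha|^2/\lambda\big)_+^3 .$$

These functions have disjoint supports. Consider any sum $\sum_\alpha t_\alpha U_\alpha$ with $t_\alpha\in[0,1]$. As a function of $\mathbf z$, its Hessian is bounded by an absolute constant $C$ and is $(C/\sqrt\lambda)$-Lipschitz. Since $\lambda\ge k$, Lemma 1 gives $W,V=O(k)$ for this sum.

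Lemma 1 also gives $W,V=O(1)$ for each block term of $f_0$. These bounds add over disjoint blocks, where for $W$ we take the $\ell_2$-sum of the seminorms. Finally, $\sqrt W$ and $\sqrt V$ are subadditive in $f$. So for $C_1$ large enough, every function $f_0+\sum_\alpha t_\alpha U_\alpha$ belongs to $\mathcal F(n,K)$.

**Part 2.** Take $\lambda=ks/10^4$, which exceeds $4\log w$ for large $C_1$. By (8), $|\Gamma|\ge e^k$.

Compare $f_0$ with $f_0+U_\alpha$, where $\alpha$ is uniform on $\Gamma$. The first has $\log Z\le\log w$, and the second has $\log Z\ge\lambda-\log w$. The difference is at least $\lambda/2\ge n/(4\cdot10^4)$.

A run with $N$ evaluations on $f_0$ meets the support of $U_\alpha$ with probability at most $Ne^{-k}$. Otherwise the two runs coincide. This probability is below $1/5$ when $N\le e^{aK}$ with $a$ small, which proves part 2.

**Part 1.** Take $\lambda=4\log w$. By (8), $|\Gamma|\ge s^{k/3}$ for large $C_1$.

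The excess weight $\sum_{\mathbf x}e^{f_0}(e^{tU_\alpha}-1)$ is continuous in $t$. It vanishes at $t=0$, and at $t=1$ it is at least $(e^\lambda-1)/w\ge w$. Choose $t_\alpha\in[0,1]$ so that it equals $w$, and let $r_\alpha$ be the distribution $e^{f_0}(e^{t_\alpha U_\alpha}-1)/w$.

For $A\subseteq\Gamma$ put $f_A=f_0+\sum_{\alpha\in A}t_\alpha U_\alpha$. Its partition function is $Z_0+|A|w$. An observation comes from the normalized $e^{f_0}$ with probability at most $1/|A|$. Otherwise it comes from $r_\alpha$ with $\alpha$ uniform on $A$.

Put $M=\lfloor|\Gamma|^{1/3}\rfloor$. Let $A$ be a uniformly random subset of $\Gamma$, of size $M$ in one experiment and of size $M^2$ in the other. The two values of $c$ differ by at least $\log(M/2)$.

Consider an algorithm with $N\le M^{1/3}$ observations and $N$ evaluations. We compare both experiments with an ideal one. In it, we draw distinct $\alpha_1,\dots,\alpha_N$ uniformly from $\Gamma$, take one observation from each $r_{\alpha_j}$, and answer all evaluations with $f_{\{\alpha_1,\dots,\alpha_N\}}$.

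In either real experiment, the observations come from $N$ distinct wells except with probability $2N^2/M$. Given this event, they are distributed as in the ideal experiment, and the rest of $A$ is a uniform subset of the remaining wells. The ideal run evaluates $f$ in at most $N$ other wells. Each of them belongs to $A$ with probability at most $|A|/|\Gamma|\le1/M$, and if none does, the runs coincide.

Each real experiment is therefore within total variation $3N^2/M\le1/10$ of the ideal one, for $K_0$ large. So in at least one of them the error is at least $\frac12\log(M/2)$ with probability at least $2/5$. Finally, $\log M$ is at least an absolute positive multiple of $k\log s$, and hence of $\Delta$. ∎

### A.5 PROOFS OF THEOREM 4 AND COROLLARY 1

The diagonal entries of $P$ equal $r/n$. So $J$ has zero diagonal and $\|J\|_F^2=r-r^2/n$. We have $J\preceq I$ and $\Lambda(u)\ge u^2/2$, so every product distribution satisfies

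$$f(\mathbf m)+H(q)=n\log2+\tfrac12\mathbf m^TJ\mathbf m-\sum_i\Lambda(m_i)\le n\log2 .$$

On the cube, $f=\frac12|P\mathbf x|^2-r/2$. With $\mathbf g\sim\mathcal N(0,P)$, this gives

$$\log Z-n\log2=-\frac r2+\log\mathrm E\prod_i\cosh g_i .$$

Change measure to $\mathcal N(0,vP)$, whose divergence from $\mathcal N(0,P)$ is $\frac r2(v-1-\log v)$. Jensen's inequality and the bound $\log\cosh u\ge u^2/2-u^4/12$ yield

$$\mathrm{gap}(f)\ge-\frac r2+\frac{vr}2-\frac{v^2r^2}{4n}-\frac r2(v-1-\log v)=\frac r2\log v-\frac{v^2r^2}{4n}.$$

Taking $v=\sqrt{n/r}$ proves Theorem 4.

The upper bound in Corollary 1 is Theorem 1. For the lower bound, first let $K\le n/8$. Put $r=\lfloor K\rfloor$ and $s=\lfloor n/r\rfloor\ge8$. Apply Theorem 4 on $rs$ coordinates, with $P$ averaging over $r$ blocks of size $s$. Adding coordinates on which $f$ does not depend leaves the gap unchanged. The gap is thus at least $\frac r4\log(s/e)$, which is of order $\Delta$. For $K>n/8$, use the example for $n/8$. ∎

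### A.6 PROOF OF THEOREM 5

We use the standard blow-up of Max-Cut (compare Jain et al., 2019). There is a rational $\eta>0$ such that it is NP-hard to approximate the maximum cut of a cubic graph on $k$ vertices within $\eta k$ (Alimonti and Kann, 2000).

Replace each vertex by a block of $s$ coordinates, so that $n=ks$. Put $\beta=1/\eta$. Set $J_{ij}=-\beta/s$ when the blocks of $i$ and $j$ are adjacent, and $J_{ij}=0$ otherwise. The absolute row sums equal $3\beta$. Also $\|J\|_F^2=3\beta^2k$, which is at most $n^\gamma$ for some $s$ polynomial in $k$.

The function $f$ is multilinear in the block means, so

$$\max f=\beta s\,(2\,\mathrm{maxcut}-3k/2).$$

Moreover, $0\le\log Z-\max f\le n\log2$. An approximation of $\log Z$ within $n$ therefore gives the maximum cut within $2n/(2\beta s)=\eta k$. ∎

### A.7 PROOF OF COROLLARY 2

By subadditivity of $\sqrt W$ and $\sqrt V$, it suffices for the upper bound to treat one graph $G$ with $v$ vertices.

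The second derivative $\partial_e\partial_{e'}f$ is $O(1/\nu)$ when $e$ and $e'$ share a vertex, and $O(1/\nu^2)$ otherwise. Hence $V=O(\nu)$.

To bound $W$, identify vectors in $\mathbb R^n$ with symmetric $\nu\times\nu$ matrices with zero diagonal. Let $D$ correspond to $\mathbf x-\mathbf x'$, and let $U$ correspond to a test vector $\mathbf u$. By telescoping, $\mathbf u^T(\nabla f(\mathbf x)-\nabla f(\mathbf x'))$ is a linear combination, with bounded coefficients, of boundedly many terms

$$\nu^{2-v}\sum_{\phi\text{ injective}}U_{\phi(e)}\,D_{\phi(e')}\prod_{g\ne e,e'}A^{(g)}_{\phi(g)} .$$

Here $e\ne e'$ are edges of $G$, and each $A^{(g)}$ is the adjacency matrix of $\mathbf x$ or of $\mathbf x'$.

Write $e'=\{i,j\}$, and fix the images of all other vertices of $G$. The zero diagonal of $D$ enforces $\phi(i)\ne\phi(j)$. Since $G$ is simple, every other factor and every other injectivity constraint involves at most one of $\phi(i)$ and $\phi(j)$. So the sum over $\phi(i),\phi(j)$ has the form $\mathbf a^TD\mathbf a'$. There are two cases.

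- If $e$ and $e'$ are disjoint, this sum is at most $\nu\,|U_{\phi(e)}|\,\|D\|_{op}$ in absolute value.
- If $e=\{i,l\}$, it is at most $\sqrt\nu\,|U_{\cdot,\phi(l)}|\,\|D\|_{op}$, where $U_{\cdot,\phi(l)}$ is a column of $U$.

In both cases, summing over the other vertices and applying Cauchy–Schwarz gives at most $\nu^{v-2}\|U\|_F\|D\|_{op}$. So a constant multiple of the operator norm is admissible. A random symmetric sign matrix has expected squared operator norm $O(\nu)$, and therefore $W=O(\nu)$. For large $\nu$, Theorem 1 applies with $K=O(\nu)$ and gives the upper bound.

For the lower bound, let $\nu\ge3$, and let $P$ project onto the span of the $\nu$ vectors that indicate the edges at a vertex. Its rank is $\nu$, and its entries are

$$P_{ee'}=\frac{|e\cap e'|-2/(\nu-1)}{\nu-2}.$$

The diagonal is constant. The off-diagonal entries are $O(1/\nu)$ for adjacent pairs and $O(1/\nu^2)$ for disjoint pairs. Substituting $x_e=2A_e-1$ shows that the model of Theorem 4 has the stated form, up to an additive constant. Theorem 4 with $n/r=(\nu-1)/2$ completes the proof. ∎
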